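# When Is Fast Fading Negligible for Video Streaming? A Sharp Worst-Case Threshold for the Flow Level Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow level models of video streaming replace the throughput of an opportunistic scheduler by its mean. Xu, Elayoubi, Altman, El-Azouzi and Yu concluded that this hardly changes the starvation probability. We determine how far the conclusion extends in their setting of Poisson arrivals, exponential video durations and i.i.d. Rayleigh fading. Let $K$ be the admission limit, $D$ the slot length, $q$ the start-up threshold and $1/\theta$ the mean duration. First, for a fixed mean SNR, bounded load and capacity for at least one stream, we prove that the absolute error is $O(\Delta^{1/4})$, where $\Delta=K^{5/2}D/q+D/(\theta q^2)$. Second, we show that neither term of $\Delta$ can be weakened. In particular, we construct overloaded cells with long videos in which the throughput variance tends to zero in every state, the predicted starvation probability is close to 0, and the true one is close to 1. For the Brownian model of variable bit-rate playback, the sharp power of $K$ is $3/2$.

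## I. Introduction

The playout buffer of a mobile user is exposed to two kinds of randomness. Other flows arrive and depart over seconds, and fast fading decides every few milliseconds which flow is served. Predicting the Quality of Experience (QoE) is much easier if the second kind can be averaged out.

Xu et al. [1] argue that it can. They estimate that the throughput variance is small whenever starvation is possible, discard it, and confirm the resulting model by simulations with at most ten flows. They conclude that first moments govern starvation, for fading as well as for variable bit-rate (VBR) playback. Two questions remain. Can this conclusion be proved uniformly over cells? Is a small variance the right condition for it?

The following heuristic suggests that it is not. In an overloaded cell the population stays within $O(1)$ of the admission limit $K$. The rate of a flow then varies by a fraction of order $1/K$, and decorrelates about $K$ times per video. If the mean rate equals the playback rate, flow dynamics move the buffer by about $1/(\theta K^{3/2})$. Meanwhile the flow wins each slot with probability about $1/K$, which moves the buffer by about $\sqrt{KD/\theta}$. Once $K^{5/2}D\gg q$, there are video lengths for which the start-up threshold absorbs the first effect but not the second. We prove that this threshold is the right one in the worst case.

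### A. Related Literature

Borst [2] modeled channel-aware scheduling as processor sharing with a state-dependent rate. Prakash and Veeravalli [3] justified such a reduction for the population process in the limit of short slots. These works do not concern playout buffers. Luan et al. [4] approximated a playout buffer by a diffusion, without flow dynamics. The flow level framework of [1] was later extended to several classes of viewers [5].

The closest work after [1] is that of Combes, Sidi and Elayoubi [6]. They bound the starvation probability of one stream, treating opportunistic scheduling and flow level sharing as separate link models, with a Brownian limit for the latter. They show that variance matters when the bit rate equals the mean throughput, and note that rate adaptation aims at this operating point. Our examples use the same point. We know of no earlier bound on the error of the model of [1] that is uniform in the cell size.

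We borrow several standard ideas. Using attained service as a clock is classical for processor sharing [7]. Lemma 2 builds on exponential mixtures for passage times [8] and ladder heights [9], and on total positivity of birth–death chains [10].

### B. Main Contributions and Organization

1. We bound the absolute error of the first-moment model by $O(\Delta^{1/4})$, uniformly over cells with a given mean SNR, bounded load and capacity for one stream (Theorem 1).
2. We find the limiting starvation probability of large overloaded cells whose bit rate is close to the mean download rate (Theorem 2).
3. We deduce that, for short slots, $\Delta\to0$ is also necessary in the worst case, provided that overload and mean durations up to $qK^{3/2}$ are allowed. The worst-case error then tends to 1 when $\Delta\to\infty$ (Corollary 2).

Section II describes the model. Section III proves the error bound, and Section IV gives the matching examples. Section V treats VBR streaming and Section VI concludes. Three lemmas are proved in the Appendix.

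## II. Problem Description and Model

### A. Network Description

We use the fading model of [1, Sec. VI] and measure content in seconds of video. Flows arrive as a Poisson process of rate $\lambda$. Their durations are independent and exponential with mean $1/\theta$. At most $K$ flows are admitted.

The SNRs are exponential with mean $\bar\gamma$, independently over flows and slots. Each slot has length $D$ and goes to the flow with the largest SNR. With $n$ flows present, a uniformly chosen flow is therefore offered
$$Y_n=\beta D\log_2(1+\bar\gamma\xi_n)$$
seconds of video. Here $\xi_n$ is the maximum of $n$ independent unit exponentials, and $\beta$ is the bandwidth divided by the bit rate. At the end of a slot the content is credited, a completed flow leaves, and new flows are admitted while there is room. Put
$$C_n=\frac{\mathbb EY_n}{D},\qquad b_n=\frac{C_n}{n},\qquad \mu_n=\theta C_n,\qquad \rho=\frac{\lambda}{\mu_K},\qquad \Lambda=\lambda+\mu_K .$$

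Throughout, $\bar\gamma$ and a load bound $\bar\rho>1$ are fixed, and $\rho\le\bar\rho$. Constants in $O(\cdot)$ and $\lesssim$ depend only on these two numbers unless a sequence of cells has been fixed.

**Lemma 1.**

(a) $C_n$ increases, $b_n$ strictly decreases, and $n(b_n/b_{n+1}-1)\to1$.

(b) $Y_n/(C_nD)\to1$ in $L^2$. In particular, $\mathbb EY_n^2\lesssim(C_nD)^2$.

(c) Every state $n\le K$, with at most one exception $n_0$, satisfies $\max(1,b_n)\lesssim K|1-b_n|$. The exception satisfies $b_{n_0}\le2$.

The ratios in (a) and (b) do not depend on $\beta$ or $D$. By (b), the throughput variance of a flow in state $n$ is $O(C_nb_nD)$ per second.

### B. QoE Metric

A tagged flow enters at a slot boundary $t=0$. It finds the stationary cell, conditioned to have fewer than $K$ flows. Let $S(t)$ be the content credited to it by time $t$, and let $\zeta'$ be its completion time. Playback starts at $t_0'=\inf\{t:S(t)\ge q\}$. The true starvation probability is
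$$P_s=\mathbb P\{t-t_0'>S(t)\text{ for some }t<\zeta'\}.$$

### C. First-Moment Model of the Playout Buffer

In [1], the population is a continuous time chain $N(t)$. We count the tagged flow, so its states are $1,\dots,K$. From $n$ it moves up at rate $\lambda$ if $n<K$, moves down at rate $(n-1)\theta b_n$, and is absorbed at rate $\theta b_n$. The absorption time $\zeta$ is the end of the tagged download. The initial law is $\pi_n\propto\prod_{j=1}^{n-1}(\lambda/\mu_j)$.

The tagged flow receives $V(t)=\int_0^tb_{N(t')}\,dt'$, and playback starts at the time $t_0$ when $V=q$. Let $P_0$ be the resulting starvation probability. This is the quantity computed by the differential equations of [1].

Let $\tilde N(x)$ be the population when $V=x$. In this content clock, the upward rate is $\lambda/b_n$, the downward rate is $(n-1)\theta$, and the absorption rate is $\theta$ in every state. We may thus run $\tilde N$ forever and let $L=V(\zeta)$ be an independent exponential variable of rate $\theta$. Detailed balance holds for $\pi$, so $\tilde N$ is stationary and reversible.

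Put $f_n=1/b_n-1$, which increases with $n$. Define the *deficit* and its perturbed maxima by
$$X(x)=\int_0^xf_{\tilde N(y)}\,dy,\qquad M_\delta=\max_{x\le L}\int_0^x\big(f_{\tilde N(y)}+\delta|f_{\tilde N(y)}|\big)\,dy .$$
Note that $X(V(t))=t-V(t)$. Given $L>q$, the process after $t_0$ is a copy of the whole process. Hence
$$P_0=e^{-\theta q}\,\mathbb P\{M_0>q\}.\tag{1}$$

## III. Error Analysis of the First-Moment Model

In this section we show that, for small $\Delta$, fading acts like a small change of the threshold and of the rates $f_n$. We first show that (1) is stable under both changes.

### A. Stability of the Maximal Deficit

**Lemma 2.** If $b_1\ge1$, then $\mathbb P\{y<M_0\le y'\}\le9\ln(y'/y)$ for all $0<y<y'$.

**Lemma 3.** For $|\delta|\le1/2$, the laws of $M_\delta$ and $M_0$ are at total variation distance $O(|\delta|\sqrt K)$.

*Proof.* In the content clock, every state is left at rate at most $\Lambda/b_K=(1+\rho)\theta K$. The mean number of sojourns is therefore at most $(1+\rho)K$.

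Given the sequence of states visited, the sojourn lengths are independent exponentials. The variable $M_\delta$ is $M_0$ evaluated after multiplying each length by $1+\delta$ or $1-\delta$, according to the sign of $f_n$. Each such scaling has relative entropy at most $\delta^2$. Pinsker's inequality gives the claim. ∎

### B. Coupling the Two Models

**Lemma 4.** Suppose that $K\Lambda D$ is below a sufficiently small constant. The two models can be built on one probability space, together with variables $Z_k$ that are independent given $N$, one for each slot ending before $\zeta$, so that (a)–(c) hold. Here
$$G(t)=\sum_k\big(Z_k-\mathbb E[Z_k|N]\big),\qquad r(t)=\sum_k\mathbb E[Z_k|N]-V(t),$$
with sums over the slots that have ended by time $t\le\zeta$.

(a) Outside an event of probability $O(K\Lambda D)$, we have $\zeta'=D\lceil\zeta/D\rceil$ and $S=V+G+r$ on $[0,\zeta]$.

(b) We have $\mathbb E\sup|r|\lesssim C_KD$. There is a variable $\Gamma$ with $\mathbb E\Gamma\lesssim C_K$ such that, for $t_1\le t_2\le\zeta$,
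$$\operatorname{Var}\big(G(t_2)-G(t_1)\,\big|\,N\big)\lesssim D\int_{t_1}^{t_2}C_Nb_N\,dt+C_KD^2\Gamma.\tag{2}$$

(c) If $N=n$ throughout slot $k$, the conditional law of $Z_k$ on $(0,\infty)$ is $(1+O(\Lambda D))\,n^{-1}e^{-\theta y}\,\mathbb P\{Y_n\in dy\}$.

### C. Bounding the Error

We use the Dubins–Savage inequality [11]. Let a square-integrable martingale $(G_k)$ start at 0, and let $\Sigma_k$ be the sum of the conditional variances of its first $k$ increments. Then, for $a,\kappa>0$,
$$\mathbb P\{G_k\ge a+\kappa\Sigma_k\text{ for some }k\}\le\frac1{1+a\kappa}.\tag{3}$$

**Theorem 1.** Every cell with $b_1\ge1$ and $\rho\le\bar\rho$ satisfies
$$|P_s-P_0|\lesssim\Delta^{1/4},\qquad \Delta=\frac{K^{5/2}D}{q}+\frac{D}{\theta q^2}.$$

*Proof.* Choose the unit of time so that $q=1$. Put $\varepsilon=\Delta^{1/4}$, which we may assume small. Then $K^{5/2}D\le\varepsilon^4$ and $D/\theta\le\varepsilon^4$.

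*Step 0: two easy cases.* If $\theta>1/\varepsilon$, both probabilities are at most $e^{-\theta}\le\varepsilon$.

If $b_K>2$, then $P_0=0$. In each slot from $t_0'$ until completion, multiply the amount offered to the tagged flow by $2/b_n<1$, where $n$ is the current population. Given the past, the reduced amounts $Z_i'$ have mean $2D$ and variance $O(KD^2)$. Starvation requires
$$\sum_{i=1}^j(2D-Z_i')>1-D+jD$$
for some $j$. By (3), $P_s\lesssim KD\le\varepsilon$.

From now on $\theta\le1/\varepsilon$ and $b_K\le2$. Thus $1\le C_K\le2K$ and $K\Lambda D\lesssim\varepsilon^3$, so Lemma 4 applies. We discard its exceptional event and finitely many others of probability $O(\varepsilon)$.

*Step 1: prefetching.* Discard $\{|L-1|\le3\varepsilon\}$, whose probability is at most $6\varepsilon\theta e^{-\theta/2}\lesssim\varepsilon$. By Markov's inequality, $\sup|r|<\varepsilon b_K/2$ except with probability $O(KD/\varepsilon)$. By (2) and Kolmogorov's inequality, $|G|<\varepsilon b_K/2$ as long as $V\le2$, except with probability
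$$O\Big(\frac{C_KD}{\varepsilon^2b_K^2}\Big)=O\Big(\frac{K^2D}{\varepsilon^2C_K}\Big)=O(\varepsilon^2).$$
So $|S-V|<\varepsilon b_K\le2\varepsilon$ while $V\le2$.

If $L<1-3\varepsilon$, neither model starts playback before completion, and neither starves. Assume therefore that $L>1+3\varepsilon$. Since $V$ has slope at least $b_K$, we have
$$|t_0'-t_0|\le\varepsilon,\qquad |G(t_0)|\le\varepsilon,\qquad \sup|r|\le\varepsilon.\tag{4}$$

*Step 2: playback.* For $t_0\le t\le\zeta$, put
$$I(t)=\int_{t_0}^t|1-b_N|\,dt',\qquad \Sigma(t)=\operatorname{Var}\big(G(t)-G(t_0)\,\big|\,N\big).$$
Let $T_0(t)$ and $T_1(t)$ be the times spent in and outside $n_0$ during $[t_0,t]$. By Lemma 1(c), $T_1\lesssim KI$. By the same lemma, the states other than $n_0$ contribute $O(K^2DI)$ to the first term of (2).

The state $n_0$, if it exists, may have no drift, so we charge its visits to the sojourns that follow them. The $i$th visit lasts at most $E_i/\mu_{n_0}$, and the next sojourn lasts at least $E_i'/\Lambda$, where the $E_i$ and $E_i'$ are independent unit exponentials. Hence
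$$\mu_{n_0}T_0(t)\le2\Lambda T_1(t)+R_0,\qquad R_0=E_1+\sup_{j\ge0}\sum_{i=1}^j(E_{i+1}-2E_i').\tag{5}$$
The random walk has negative drift and finite variance, so $\mathbb ER_0$ is a finite absolute constant.

Since $C_{n_0}b_{n_0}\le2\mu_{n_0}/\theta$ and $\Lambda/\theta\lesssim K$, we obtain a constant $A$ such that
$$\Sigma(t)\le AK^2D\,I(t)+R,\qquad R=O\big(DR_0/\theta+C_KD^2\Gamma\big).$$
Here $\mathbb ER\lesssim\varepsilon^4$, so we may assume $R\le\varepsilon^3$.

Given $N$, apply (3) to $\pm(G-G(t_0))$ with $a=\varepsilon$ and $\kappa=\varepsilon^{-2}$. Except with probability $2\varepsilon$, for all $t\in[t_0,\zeta]$,
$$|G(t)-G(t_0)|\le2\varepsilon+\delta I(t),\qquad \delta=\frac{AK^2D}{\varepsilon^2}\le\frac{A\varepsilon^2}{\sqrt K}.\tag{6}$$

*Step 3: comparison.* By (4), the true buffer cannot starve before $t_0$. For $t_0\le t<\zeta'$, put $\bar t=\min(t,\zeta)$. Then $S(t)=S(\bar t)$ and $t-\bar t\le D\le\varepsilon$. From (4) and (6),
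$$\Big|\,t-t_0'-S(t)-\Big(\int_{t_0}^{\bar t}(1-b_N)\,dt'-1\Big)\Big|\le6\varepsilon+\delta I(\bar t).$$
Compute $M_{\pm\delta}$ from the process after $t_0$. True starvation is implied by $M_{-\delta}>1+6\varepsilon$, and it implies $M_\delta>1-6\varepsilon$. By (1) and Lemmas 2 and 3,
$$|P_s-P_0|\le O(\varepsilon)+O(\delta\sqrt K)+9\ln\frac{1+6\varepsilon}{1-6\varepsilon}\lesssim\varepsilon.\qquad∎$$

## IV. Cells in Which Fading Dominates

### A. Starvation Probability in a Large Overloaded Cell

For $\rho>1$, define
$$\bar f=\sum_n\pi_nf_n,\qquad v=\frac{2\rho(\rho+1)}{(\rho-1)^4},\qquad \sigma^2=\frac{v}{\theta K^3}+KD.\tag{7}$$
The condition $\bar f=0$ means that, in the first-moment model, one second of video takes one second on average to download. The two terms of $\sigma^2$ come from flow dynamics and from fading.

**Theorem 2.** Fix $\rho>1$. Consider cells of load $\rho$ with $K\to\infty$ and $K^2\theta D\to0$. If
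$$\frac{\bar f}{\sigma\sqrt\theta}\to m\in\mathbb R\qquad\text{and}\qquad\frac{q\sqrt\theta}{\sigma}\to u\in(0,\infty),$$
then
$$P_s\to\exp\big\{-u\big(\sqrt{m^2+2}-m\big)\big\}.$$
The same statement holds for $P_0$ when the term $KD$ is deleted from $\sigma^2$.

*Proof.* Put $s=\sigma/\sqrt\theta$. Then $\theta s=(v/K^3+K\theta D)^{1/2}\to0$, so $\theta q\to0$ and $\bar f\to0$.

*Step 1: flow dynamics.* Let $J(y)=K-\tilde N(y/(K\theta))$ count the free places. Put $h_K(j)=K(1-b_K/b_{K-j})$, so that
$$1+f_{K-j}=\frac{1-h_K(j)/K}{b_K}.\tag{8}$$
Lemma 1(a) gives $0\le h_K(j)\le j$, and $h_K(j)\to j$ for fixed $j$. Since $\pi_{n-1}/\pi_n\le1/\rho$, the stationary law of $J$ has uniformly geometric tails. The stationary mean $\bar h$ of $h_K(J)$ is thus bounded, and averaging (8) shows that $b_K\to1$.

From state $j$, the chain $J$ moves up at rate $(K-j-1)/K$. For $j\ge1$ it moves down at rate $\rho b_K/b_{K-j}\ge\rho(K-j)/K$. The ratio of upward to downward rate is at most $1/\rho$, and the mean holding time at $j$ is at most $j+2$.

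Cut the path into cycles at its returns to 0. The number of jumps in a cycle has a uniformly exponential tail. The length of a cycle and its integral of $h_K(J)$ therefore have uniformly bounded moments of all orders. They converge in law to the length and area of a cycle of the M/M/1 queue with arrival rate 1 and service rate $\rho$. The initial incomplete cycle is tight.

For that queue, the solution of Poisson's equation for the queue length has increments $(j+1)/(\rho-1)$. Its asymptotic variance [12] is
$$2\sum_{j\ge0}(1-\rho^{-1})\rho^{-j}\,\frac{(j+1)^2}{(\rho-1)^2}=v.$$
Apply Donsker's theorem for triangular arrays to the cycle integrals of $h_K(J)-\bar h$, and the law of large numbers to the cycle lengths. With (8), this gives
$$\theta K^{3/2}\big(X(z/\theta)-\bar fz/\theta\big)\Rightarrow\sqrt v\,B_1(z),\tag{9}$$
where $B_1$ is a standard Brownian motion. Also, the maximum of $J$ during the download is $O_P(\ln K)$. Hence $N/K\to1$ and $b_N\to1$ in probability, uniformly over the download.

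*Step 2: fading.* Lemma 4 applies because $K\Lambda D\lesssim K^2\theta D\to0$. It gives $\sup|r|=O_P(KD)=o_P(s)$, since $KD/s\le\sqrt{K\theta D}$.

For $z\le\theta L$, receiving $z/\theta$ seconds of video takes $(1+o_P(1))z/(\theta D)$ slots. Only $O_P(K)$ of these contain a jump. By the proof of Lemma 4(b), their total conditional variance is $O_P(K^2D^2)=o_P(KD/\theta)$.

By Lemmas 1(b) and 4(c), every other slot has conditional variance $(1+o_P(1))KD^2$, uniformly. Lindeberg's condition holds on the scale $\sqrt{KD/\theta}$, because the variables $(Y_n/(C_nD))^2$ are uniformly integrable and $K\theta D\to0$.

View $G/\sqrt{KD/\theta}$ as a function of $z=\theta V(t)$, and continue it beyond $\theta L$ by an independent Brownian motion. Its conditional law given $(\tilde N,L)$ converges in probability to Wiener measure. It therefore converges, jointly with (9) and $\theta L$, to a Brownian motion $B_2$ independent of both.

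*Step 3: starvation.* Pass to any subsequence along which $KD/\sigma^2$ converges. By (7), $(X-G)/s$ converges to $B(z)+mz$, where $B$ is a standard Brownian motion independent of the unit exponential $\theta L$.

Since $\theta q\to0$, we have $L>2q$ with probability tending to 1, and $X$ and $G$ are $o_P(s)$ while $V\le2q$. On that range $S(t)=t+o_P(s)$. As $q/s\to u>0$, it follows that $t_0'=q+o_P(s)$. Thus, uniformly for $t\le\zeta$,
$$t-t_0'-S(t)=X(V(t))-G(t)-q+o_P(s).$$
The interval $[\zeta,\zeta')$ adds at most $D=o(s)$.

The maximum of $B(z)+mz$ up to an independent unit exponential time is exponential with rate $\sqrt{m^2+2}-m$. This proves the claim for $P_s$. For $P_0$, omit $G$ and $r$. ∎

### B. Lower Bound on the Error

**Corollary 1.** Fix $q,\eta>0$.

(a) Fix $\rho\in(1,\bar\rho]$ and $w>0$. Take cells of load $\rho$ with
$$D=\eta qK^{-5/2},\qquad \theta=\frac{w}{qK^{3/2}},\qquad \bar f=0 .$$
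As $K\to\infty$, the throughput variance per second tends to zero uniformly over all states, and $D/(\theta q^2)\to0$. Nevertheless,
$$P_0\to\exp\Big(-w\sqrt{\frac2v}\Big),\qquad P_s\to\exp\Big(-w\sqrt{\frac2{v+\eta w}}\Big).\tag{10}$$

(b) Take $K=1$, $b_1=1$ and $\theta=D/(\eta q^2)$. Then $P_0=0$. As $D\to0$,
$$P_s\to\exp\big(-\sqrt{2/(v_1\eta)}\big),\qquad v_1=\operatorname{Var}(Y_1)/(\mathbb EY_1)^2 .$$

*Proof.* (a) For given $\rho$, the law $\pi$ does not depend on $\beta$. Exactly one $\beta$ therefore gives $\bar f=0$, and it has $b_1\ge1\ge b_K$. The variance per second is $O(C_K^2D)=O(K^{-1/2})$ in every state. Also $D/(\theta q^2)=\eta/(wK)$ and $K^2\theta D=\eta w/K^2$. Finally, $\sigma^2/(\theta q^2)=v/w^2+\eta/w$, so Theorem 2 with $m=0$ gives (10).

(b) The deficit is identically zero, so $P_0=0$. The offered amounts are i.i.d. with mean $D$ and variance $v_1D^2$, and are independent of the duration. By Donsker's theorem, their centered sum up to time $z/\theta$, divided by $q$, converges to $\sqrt{v_1\eta}\,B(z)$. By the law of large numbers, $t_0'/q\to1$ and $\theta\zeta'$ converges to an independent unit exponential. We conclude as in Theorem 2. ∎

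For $w=\sqrt\eta$ and large $\eta$, the two limits in (10) are arbitrarily close to 0 and 1.

To state the threshold, let $\mathcal E(K,\tau,d)$ be the supremum of $|P_s-P_0|$ over cells with admission limit at most $K$ and
$$b_1\ge1,\qquad\rho\le\bar\rho,\qquad 1/\theta\le\tau q,\qquad D\le dq .$$

**Corollary 2.** Along any sequence with $d\to0$ and $\tau\ge K^{3/2}$,
$$\mathcal E(K,\tau,d)\to0\quad\text{if and only if}\quad d\,(K^{5/2}+\tau)\to0 .$$
If instead $d\,(K^{5/2}+\tau)\to\infty$, then $\mathcal E(K,\tau,d)\to1$.

*Proof.* Sufficiency is Theorem 1. If $dK^{5/2}\ge\eta>0$ along a subsequence, then $K\to\infty$ there, and the cells of Corollary 1(a) with $w=\max(1,\sqrt\eta)$ are admissible. If $d\tau\ge\eta$ along a subsequence, the cells of Corollary 1(b) with $D=dq$ are admissible. In both cases the limiting error is positive, and it tends to 1 as $\eta\to\infty$. Both remaining claims follow by passing to subsequences. ∎

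**Remark.** No other formula based on first moments avoids this error. Letting $D\downarrow0$ in a fixed cell leaves $K,\lambda,\theta,q$ and all $b_n$ unchanged, while $P_s\to P_0$ by Theorem 1. Any prediction that uses only these data therefore has worst-case error at least $\mathcal E/2$.

### C. Numerical Example

Take $D=2$ ms and $1/\theta=90$ s, as in [1], with $q=2$ s, $\rho=2$ and $\bar f=0$. The table evaluates the limit formulas (10). Its entries are not simulations or bounds for finite $K$.

| $K$ | Flow term $v/(\theta K^3)$ | Fading term $KD$ | Formula for $P_0$ | Formula for $P_s$ |
|---|---|---|---|---|
| 10 | 1.08 | 0.02 | 0.751 | 0.753 |
| 30 | 0.040 | 0.06 | 0.225 | 0.390 |
| 50 | 0.0086 | 0.10 | 0.040 | 0.405 |
| 100 | 0.0011 | 0.20 | 0.0001 | 0.514 |

The formulas agree at the cell size simulated in [1]. At $K=50$ they differ by a factor of ten.

## V. Extension to VBR Streaming

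In [1, Sec. IV] the channel is static, so $b_n=C/n$. Frame size variation adds an independent Brownian motion, of variance $\bar\sigma^2$ per second, to the buffer. Let $W_n(q)$ be the starvation probability when playback starts with $n$ flows and $q$ seconds buffered. We keep the prefetching phase unperturbed and put $P_{\rm vbr}=e^{-\theta q}\sum_n\pi_nW_n(q)$.

**Theorem 3.** If $C\ge1$ and $\rho\le\bar\rho$, then
$$|P_{\rm vbr}-P_0|\lesssim\Big(\frac{K^{3/2}\bar\sigma^2}{q}+\frac{\bar\sigma^2}{\theta Cq^2}\Big)^{1/4}.$$
The power $3/2$ cannot be lowered. Indeed, take $\bar\sigma^2=\eta qK^{-3/2}$, with $\rho,\theta,\bar f$ as in Corollary 1(a). Then the second term vanishes, and (10) holds with $P_{\rm vbr}$ in place of $P_s$.

*Proof.* Lemmas 1(c), 2 and 3 hold for $b_n=C/n$ with the same proofs. No coupling is needed. Normalize $q=1$ and let $\varepsilon$ be the fourth root above. By (5), the noise variance accumulated during playback is
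$$\Sigma=\bar\sigma^2(T_0+T_1)\le AK\bar\sigma^2I+\frac{\bar\sigma^2R_0}{\theta C}.$$
Inequality (3) also holds for Brownian motion, where its left side equals $e^{-2a\kappa}$. So (6) holds with $\delta=AK\bar\sigma^2/\varepsilon^2\le A\varepsilon^2/\sqrt K$, and Step 3 of Theorem 1 gives the bound.

For the limits, use Steps 1 and 3 of Theorem 2 with $h_K(j)=j$ and with $\bar\sigma^2$ in place of $KD$. Step 2 is immediate, because the noise is Brownian and $b_N\to1$ uniformly. ∎

## VI. Conclusions and Further Extensions

Under the assumptions of Theorem 1, first moments predict the starvation probability when $K^{5/2}D\ll q$ and $D\ll\theta q^2$. Neither condition can be relaxed uniformly over cells. A vanishing throughput variance is not sufficient, because admission control in an overloaded cell reduces the variance due to flow dynamics to order $1/(\theta K^3)$.

**Further Extensions.** Our bounds concern absolute error, and we do not claim that the exponent $1/4$ is optimal. The examples for the power $5/2$ use overload and a bit rate matched to the mean download rate, so a weaker condition may suffice when $\rho\le1$. Unequal mean SNRs and non-exponential durations remain open, since Lemma 2 uses the birth–death structure.

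## Appendix

### A. Proof of Lemma 1

Let $g_n=\mathbb E\ln(1+\bar\gamma\xi_n)$, which is proportional to $C_n$ and increases to infinity. Write $\xi_n=\max_{i\le n}E_i$. By symmetry,
$$g_n/n=\mathbb E\big[\ln(1+\bar\gamma E_1);\,E_1=\xi_n\big],$$
and this strictly decreases in $n$.

The variable $\xi_n$ has the law of $\sum_{i\le n}E_i/i$, and $\ln(1+\bar\gamma x)$ is $\bar\gamma$-Lipschitz. Hence $g_{n+1}-g_n\le\bar\gamma/(n+1)$, and the variance of $\ln(1+\bar\gamma\xi_n)$ is at most $2\bar\gamma^2$. Since $g_n\to\infty$, (a) and (b) follow.

By (a), there is $a\in(0,1)$, depending only on $\bar\gamma$, with $\ln b_n-\ln b_{n+1}\ge a/K$ for $n<K$. At most one state has $|\ln b_n|<a/(2K)$, and it has $b_n\le2$. Every other state satisfies
$$\frac{|1-b_n|}{\max(1,b_n)}=1-e^{-|\ln b_n|}\gtrsim\frac1K.\qquad∎$$

### B. Proof of Lemma 2

The deficit grows only in $U=\{n:f_n>0\}$. If $U$ is empty, then $M_0=0$. Otherwise $U=\{\ell,\dots,K\}$ with $\ell\ge2$.

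*One stay in $U$.* During a stay, use the deficit as the clock. This divides all rates out of $n$ by $f_n$. The stay ends by an exit from $\ell$, at rate $\alpha=(\ell-1)\theta/f_\ell$, or by completion, at rate $\theta/f_n$. Its sub-Markov kernel $p_y(i,j)$ is reversible for $\omega_n=\pi_nf_n$. Put
$$\psi(y)=\sum_{n\in U}\frac{p_y(\ell,n)}{f_n}.$$
The deficit gained in the stay has the following sub-probability densities.

| Start of the stay | Ends by exit | Ends by completion |
|---|---|---|
| At $\ell$ | $\alpha\,p_y(\ell,\ell)$ | $\theta\,\psi(y)$ |
| From $\pi$ restricted to $U$ | $\alpha\,\omega_\ell\,\psi(y)$ | $\theta\sum_{i,j}\omega_if_i^{-1}p_y(i,j)f_j^{-1}$ |

By the spectral theorem, the two diagonal entries are finite nonnegative combinations of decaying exponentials.

We claim that $\psi$ is nonincreasing. All $2\times2$ minors of $p_y$ are nonnegative. Indeed, if $Q$ is its tridiagonal generator, this holds for $\mathrm{Id}+yQ/k$ when $k$ is large, and it is preserved by products and limits. So, for $i<j$ and $n\in U$,
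$$p_y(\ell,i)\,p_y(n,j)\ge p_y(\ell,j)\,p_y(n,i).$$
Multiply by $p_h(\ell,n)$ and sum over $n$. The result says that the normalized law $p_y(\ell,\cdot)$ increases with $y$ in likelihood ratio order. The total mass of $p_y(\ell,\cdot)$ decreases with $y$, and $1/f_n$ decreases with $n$. This proves the claim, so all four densities are nonincreasing.

*Records.* Call a stay a *record* if it ends by exit and raises the running maximum of $X$. After a record, the process restarts from $\ell-1$ with $X$ at its maximum. Given at least one record, the strong Markov property yields
$$M_0=H_0+\sum_{i=1}^{\nu}H_i+H'\tag{11}$$
with three independent terms. Here $H_0$ is the first record height, the $H_i$ are i.i.d. record increments, $\nu$ is an independent geometric variable on $\{0,1,\dots\}$, and $H'$ is the increase after the last record. Given no record, $M_0$ is the increase $H''$ during the stay, if any, that ends by completion.

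Each of $H_0,H_1,H',H''$, when positive, is the excess of one stay's gain over the gap $z\ge0$ between the running maximum and $X$ at the start of that stay. Condition on the past at each entry into $U$, use the second row of the table for a stay that starts at time 0, and sum over stays. On $(0,\infty)$, each of these variables has a density that is a mixture of functions $y\mapsto\varphi(y+z)$, with $\varphi$ from the table. These densities are therefore nonincreasing. For $H_1$ only the first entry occurs, so $H_1$ is a finite mixture of exponentials.

The geometric sum in (11) has Laplace transform $(1-p)/(1-p\hat H)$, where $p<1$ and $\hat H$ is the transform of $H_1$. The function $\hat H$ decreases on each interval between its poles and to the right of the largest one. So $1-p\hat H$ has one zero between consecutive poles and one between the largest pole and 0. By counting degrees there are no others. The residues of the transform at these zeros are positive, because $\hat H'<0$. Apart from an atom at 0, the geometric sum is thus also a mixture of exponentials.

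*Conclusion.* A nonincreasing sub-probability density is at most $1/y$ at $y$. If the sum (11) lies in $(y,y+h]$, one of its three terms exceeds $y/3$. Conditioning on the other two bounds each of these three events by $3h/y$. Given no record, the bound $h/y$ holds directly. Hence $\mathbb P\{y<M_0\le y+h\}\le9h/y$, and subdividing $(y,y']$ completes the proof. ∎

### C. Proof of Lemma 4

Durations are memoryless, so the slotted population is a Markov chain. By Lemma 1(b), a slot with $n$ flows ends in a departure with probability
$$d_n=1-\mathbb Ee^{-\theta Y_n}=\mu_nD\,(1+O(\Lambda D)).$$

*Initial state.* Let $(z_n)_{0\le n\le K}$ be the stationary law without the tagged flow, and put $d_0=0$. Balance across the cut between $n$ and $n+1$ gives
$$z_n(1-d_n)(1-e^{-\lambda D})\le z_{n+1}d_{n+1}e^{-\lambda D}\le\sum_{j=1}^{n+1}z_{n+1-j}\frac{(\lambda D)^j}{j!}.$$
The left inequality implies $\lambda z_i\le2\mu_Kz_{i+1}$ for all $i<K$. The $j$th term on the right is then at most $z_n\lambda D(2\mu_KD)^{j-1}/j!$. Hence
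$$\frac{z_{n+1}}{z_n}=(1+O(\Lambda D))\frac{\lambda}{\mu_{n+1}}.$$
Multiplying these ratios shows that the initial laws of the two models are $O(K\Lambda D)$ apart in total variation.

*Transitions.* Compare the slotted chain with the sampled chain $N(kD)$. In both, the probabilities of moving up one, moving down one and being absorbed are $D$ times the rates of Section II-C, up to $O((\Lambda D)^2)$. All other moves have total probability $O((\Lambda D)^2)$. The mean number of steps is at most $1+1/(\theta b_KD)$, and $\Lambda/(\theta b_K)=(1+\rho)K$. A step-by-step maximal coupling therefore fails with probability $O(K\Lambda D)$.

*Amounts.* Given the slotted chain, the amounts received in different slots are independent, with laws that depend only on the transition in each slot. Draw $Z_k$ independently from the law belonging to the transition $N(kD)\to N((k+1)D)$. Put $Z_k=0$ if the slotted chain cannot make that transition. When the two chains agree, use the $Z_k$ as the true amounts, and otherwise draw the true amounts separately. This proves (a).

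For a downward transition, $Z_k=0$. For a transition $n\to n'\ge n$, let $p$ be the probability that arrivals alone take $n$ to $n'$. The joint law of this transition and a positive amount $y$ is
$$p\,n^{-1}e^{-\theta y}\,\mathbb P\{Y_n\in dy\}.$$
The transition has probability at least $(1-d_n)p$, and $p\ge1-\lambda D$ when $n'=n$. This proves (c). It also shows that every slot starting in state $n$ satisfies
$$\mathbb E[Z_k|N]\le2b_nD,\qquad \mathbb E[Z_k^2|N]\lesssim C_nb_nD^2 .$$
In a slot without jumps, $\mathbb E[Z_k|N]=b_nD(1+O(\Lambda D))$.

Let $\Gamma$ be the sum, over all sojourns of $N$, of the rate $b_n$ during the sojourn. Sojourns end at rate at most $\Lambda$, so
$$\mathbb E\Gamma\le\Lambda\,\mathbb E\int_0^\zeta b_N\,dt=\Lambda/\theta\lesssim C_K .$$
Each sojourn meets at most two slots that contain a jump. Those slots, together with the slots cut by the endpoints of a time interval, contribute $O(D\Gamma)$ to $r$ and $O(C_KD^2\Gamma)$ to the variance. The remaining slots contribute $O(\Lambda DL)$ to $r$ and the integral term to (2). Since $\mathbb E[\Lambda DL]\lesssim C_KD$, this proves (b). ∎
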